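# The Limits of the Inflation Technique without Unpacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflation technique of Wolfe, Spekkens and Fritz tests a distribution against a causal structure by using larger structures built from copies of its nodes. Navascués and Wolfe proved it complete for correlation scenarios, and they treat other structures by first "unpacking" them. We study what is lost without that step, for finite observed variables and parentless latent variables. Taken over all inflations, the basic test accepts exactly the distributions of the smallest correlation scenario that can simulate the given structure. We then add all three strengthenings proposed with the technique: expressible sets, copy-index symmetries and nonlinear $d$-separation constraints. Even so, if two $k$-valued observed variables share no edge and no latent parent but cannot be $d$-separated, every inflation accepts a distribution at total variation distance at least $1-1/\sqrt{k}$ from the compatible set. On an explicit class of structures, all inflations together yield only the observed conditional independences. This class contains the instrumental scenario, the Verma scenario, and the Bell scenario with a latent common cause of the settings. Finally, we show that the strengthenings cannot in general be replaced by larger inflations. For the symmetries, this holds among inflations of the Triangle scenario without fan-out.

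## I. Introduction

A causal structure with latent variables restricts the distribution of its observed variables in several ways. It imposes conditional independences, which can be read off by $d$-separation. It may impose further equalities, such as the Verma constraint [4]. It may also impose inequalities, such as Bell's inequalities and Pearl's instrumental inequality [3]. One would like a single method that finds them all.

Wolfe, Spekkens and Fritz [1] proposed the **inflation technique** as a general source of such constraints. Their basic test asks whether certain marginals on an inflated structure, those of the *ai-expressible sets*, come from one joint distribution. They suggest three ways to strengthen it [1, Secs. V A–C]. They also raise two questions:

1. Is a distribution that passes the basic test on every inflation necessarily compatible [1, Sec. VI]?
2. Do copy-index symmetries ever tighten the test [1, App. C]?

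The theorem of Navascués and Wolfe [2] is reported in [1] as an affirmative answer to the first question. That theorem concerns *correlation scenarios*, in which observed nodes have no children. For other structures, Ref. [2] first *unpacks* the observed variables into counterfactual ones, and then inflates the resulting graph. This leaves open what the inflations of the given graph can achieve.

We show that the answer to the first question is negative, and remains so under all three strengthenings. Sec. III finds the exact limit of the basic test. Sec. IV gives a graphical condition under which the strongest test is incomplete, and another under which it adds nothing to $d$-separation. For example, it cannot prove Bell's theorem once the two settings share a latent cause, although such a cause leaves the Bell inequalities valid.

Sec. V compares the strengthenings and answers the second question affirmatively. Symmetry and independence constraints are widely used in work on networks [14, 15], and extra factorization constraints have been seen to help numerically on particular inflations [16]. Our separations set one small inflation with the extra constraints against inflations of *every* size without them. We know of no earlier separation of this kind.

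All our passing distributions rest on one observation. The tests never require a node to respond in the same way to two *different copies* of a parent that have the *same value*. A node can therefore use information from remote ancestors without being caught.

## II. Basic Definitions of Inflation Tests

### A. Causal Structures and Their Inflations

A **causal structure** $G$ is a finite directed acyclic graph whose nodes are either observed or latent. Throughout, latent nodes have no parents, and each observed variable takes finitely many values, at least two. We write $\mathsf{An}(V)$ for the ancestors of $V$, including $V$ itself, and $\mathsf{an}(V)$ for the observed ones.

Let $\mathcal C(G)$ be the set of observed distributions **compatible** with $G$, that is, the marginals of distributions that factorize according to $G$. This set is compact, because the latent cardinalities can be bounded [10]. Let $\mathcal I(G)\supseteq\mathcal C(G)$ be the set of distributions that satisfy every conditional independence implied by $d$-separation among observed nodes.

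We recall the following notions from [1]. An **inflation** $G'$ of $G$ consists of copies of nodes of $G$, such that the ancestral subgraph of each copy $v'$ of $v$ is a copy of the ancestral subgraph of $v$. For $a\in\mathsf{An}(v)$, we write $v'[a]$ for the unique copy of $a$ in $\mathsf{An}(v')$.

- A set $V'$ of observed nodes is **injectable** if $\mathsf{An}(V')$ contains at most one copy of each node of $G$.
- The **expressible** sets form the smallest family that contains the injectable sets, is closed under subsets, and contains $\mathbf X\cup\mathbf Y\cup\mathbf Z$ whenever it contains $\mathbf X\cup\mathbf Z$ and $\mathbf Y\cup\mathbf Z$ with $\mathbf X\perp_d\mathbf Y\mid\mathbf Z$.
- An **inflationary isomorphism** is a bijection between two observed sets that extends to an isomorphism of their ancestral subgraphs, sending each node to a copy of the same original.

### B. Three Tests

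Given $P$ on the observed nodes of $G$, consider these constraints on a distribution $Q$ of the observed nodes of $G'$.

- **(Inj)** On each injectable set, $Q$ equals the corresponding marginal of $P$.
- **(AI)** Injectable sets with pairwise disjoint ancestries are jointly independent.
- **(Exp)** $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$ whenever $\mathbf X\perp_d\mathbf Y\mid\mathbf Z$ and both $\mathbf X\cup\mathbf Z$ and $\mathbf Y\cup\mathbf Z$ are expressible.
- **(Sym)** Marginals related by an inflationary isomorphism are equal.
- **(Sep)** $Q\in\mathcal I(G')$.

**Definition 1.** $P$ passes the **basic test** on $G'$ if some $Q$ satisfies (Inj) and (AI). It passes the **expressible test** if some $Q$ satisfies (Inj) and (Exp), and the **full test** if some $Q$ satisfies (Inj), (Sym) and (Sep). The sets of distributions that pass on *every* inflation of $G$ are denoted $\mathcal L_{\rm ai}(G)$, $\mathcal L_{\rm ex}(G)$ and $\mathcal L_{\rm full}(G)$.

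The basic test is the method of [1, Sec. IV]. The expressible test fixes the marginals of all expressible sets, as in [1, Sec. V A]. The full test also includes everything proposed in [1, Secs. V B and V C]. We have
$$\mathcal C(G)\subseteq\mathcal L_{\rm full}(G)\subseteq\mathcal L_{\rm ex}(G)\subseteq\mathcal L_{\rm ai}(G)\cap\mathcal I(G),\tag{1}$$
where the inclusion in $\mathcal I(G)$ comes from taking $G'=G$.

*Remark.* Ref. [1] also states its definition of inflation in terms of parents alone. That form admits additional nodes, whose ancestry contains two copies of some original. They do not change the three limits. Such nodes lie in no expressible set, and inflationary isomorphisms preserve their status. The remaining nodes form an ancestral subgraph, so a $d$-separation persists when the additional nodes are deleted from it. One can therefore set all additional nodes to constants.

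### C. $d$-Separation in Terms of Districts

A set $T$ of observed nodes is **ancestral** if $\mathsf{an}(T)=T$. Its **districts** are its connected components under the relation of sharing a latent parent. For a district $D$, let $\overline D$ consist of $D$ and its observed parents. The next lemma is standard [8]. We apply it both to $G$ and to its inflations.

**Lemma 2.** *Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint observed sets, and let $T=\mathsf{an}(\mathbf X\cup\mathbf Y\cup\mathbf Z)$.*

*(a) $\mathbf X\perp_d\mathbf Y\mid\mathbf Z$ if and only if $T\setminus\mathbf Z$ splits into two parts, containing $\mathbf X$ and $\mathbf Y$ respectively, such that no district $D$ of $T$ has $\overline D$ meeting both.*

*(b) In that case the conditional independence holds for every $Q$ that* **factorizes on** *$T$, meaning that $Q_T$ is a product of functions each depending on a single $\overline D$.*

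*(c) Let $P\in\mathcal I(G)$, let $S$ be ancestral, and let $v\in S$ have no child in $S$. If $D$ is the district of $v$ in $S$, then $P(v\mid S\setminus v)=P(v\mid\overline D\setminus v)$ wherever the left side is defined.*

*Proof.* By [7], $d$-separation is equivalent to separation by $\mathbf Z$ in the moral graph of $\mathsf{An}(T)$. This is the undirected graph in which each node forms a clique with its parents.

Two observed nodes are joined there by a path with only latent interior nodes exactly when they lie in a common $\overline D$. Indeed, if $D$ has latent parents, these form a connected set adjacent to every member of $\overline D$. If it has none, $\overline D$ is a clique. Conversely, every moral edge lies within a node and its parents, and the children in $T$ of a latent node all belong to one district. This proves (a).

For (b), group the factors according to the part they meet. For (c), note that $v$ lies in no $\overline{D'}$ with $D'\ne D$. So (a) gives $v\perp_d S\setminus\overline D\mid\overline D\setminus v$. ∎

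## III. The Exact Limit of the Basic Test

The **root scenario** $G^\circ$ is the following correlation scenario on the observed nodes of $G$. For every root $r$ of $G$, observed or latent, it has one latent node. The children of this node are the observed descendants of $r$, including $r$ itself if it is observed.

**Theorem 3.** *For every $G$, we have $\mathcal L_{\rm ai}(G)=\mathcal C(G^\circ)$. The limit is unchanged if the basic test is supplemented by (Sym) and by the independence of all observed sets with disjoint ancestries.*

*Proof.* Let $P\in\mathcal C(G^\circ)$. After absorbing local noise into the latent variables, each observed $v$ is a function $f_v$ of independent variables $\lambda_r$, one for each root $r\in\mathsf{An}(v)$.

Given an inflation of $G$, attach an independent sample of $\lambda_r$ to each copy of $r$. Let $v'$ output $f_v$ evaluated at the samples attached to the nodes $v'[r]$. An injectable set uses at most one sample of each $\lambda_r$, so (Inj) holds. Sets with disjoint ancestries use disjoint samples and are independent. An inflationary isomorphism only relabels samples, so (Sym) holds.

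The converse uses the second-moment idea of [2]. Let $G$ have $L$ roots. Form the inflation with nodes $(v,i)$, where $i$ assigns an element of $\{1,\dots,n\}$ to each root ancestor of $v$. The parents of $(v,i)$ are obtained by restricting $i$. Each $i\in\{1,\dots,n\}^L$ then selects an injectable copy $V_i$ of all the observed nodes.

Draw an outcome from a solution $Q$ of the basic test. Let $e_i$ be the point distribution at the value of $V_i$, and let $\widehat P=n^{-L}\sum_i e_i$. Every realization of $\widehat P$ lies in $\mathcal C(G^\circ)$, since the coordinates of a uniformly random $i$ can serve as latent variables.

If $i$ and $j$ differ in every coordinate, then $\mathbb E\langle e_i-P,\,e_j-P\rangle=0$ by (Inj) and (AI). The other pairs make up a fraction at most $L/n$, and each contributes at most $1$. Hence
$$\mathbb E\|\widehat P-P\|_2^2\le L/n .$$
Letting $n\to\infty$ and using compactness gives $P\in\mathcal C(G^\circ)$. ∎

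**Corollary 4.** *If $K$ is a correlation scenario with $\mathcal C(G)\subseteq\mathcal C(K)$, then $\mathcal L_{\rm ai}(G)\subseteq\mathcal C(K)$. Consequently, the basic test is complete for $G$ if and only if $G$ has the same compatible distributions as some correlation scenario.*

*Proof.* For each root $r$, the structure $G$ can make all observed descendants of $r$ equal to one fair bit. By [11], two or more variables that all equal one fair bit must have an ancestor common to all of them. So $K$ has a latent parent common to these descendants whenever there are at least two, and $K$ can simulate $G^\circ$. The second claim follows from the first and Theorem 3. ∎

In particular, the basic test accepts every distribution as soon as one root is an ancestor of all observed nodes. Its success on the usual Bell scenario reflects the known equivalence of that scenario with a correlation scenario [17].

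## IV. Incompatibilities That No Inflation Witnesses

### A. Edges That Inflation Cannot Detect

For an observed node $v$, let $D_v$ be its district in $\mathsf{an}(v)$. Form $G^+$ by adding, for every $v$, edges into $v$ from all other members of $D_v$ and from all parents of members of $D_v$, observed or latent. These edges correspond to *inducing paths*, which are known to be invisible to $d$-separation [4, 9]. Each such path lies inside the ancestry of a single node, so no inflation can break it.

**Lemma 5.** $\mathcal L_{\rm full}(G)=\mathcal L_{\rm full}(G^+)$. *In particular, $\mathcal C(G^+)\subseteq\mathcal L_{\rm full}(G)$.*

*Proof.* Every new edge $a\to v$ has $a\in\mathsf{An}(v)$. Adding the edges $v'[a]\to v'$ is therefore a bijection from inflations of $G$ to inflations of $G^+$. It preserves ancestries, injectable sets and inflationary isomorphisms.

Let $T'$ be ancestral, and let $D'$ be the district of some $v'$ in $T'$. The copy of $D_v$ inside $\mathsf{an}(v')$ is contained in $D'$. So each new latent parent of $v'$ already has a child in $D'$, and each new observed parent already lies in $\overline{D'}$. The sets $D'$ and $\overline{D'}$ are thus unchanged. By Lemma 2(a), so is (Sep). ∎

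**Theorem 6.** *Let $u$ and $v$ be observed nodes, each with at least $k\ge2$ values. Suppose that they share no edge and no latent parent, and that no set of other observed nodes $d$-separates them. Let $P$ make $u=v$ uniform on $k$ values and make all other observed variables $0$. Then $P\in\mathcal L_{\rm full}(G)$, and the total variation distance from $P$ to $\mathcal C(G)$ is at least $1-1/\sqrt k$.*

The incompatibility of such distributions is known [5, 12]. What is new is that they pass every inflation.

*Proof.* We begin with the distance. Take a functional model of any $\widetilde P\in\mathcal C(G)$. Let $\tilde u$ and $\tilde v$ be the outputs of $u$ and $v$ when their observed parents are set to $0$. These are independent, with distributions $p$ and $q$, say. The $b$-th point in the support of $P$ can occur only if $\tilde u=\tilde v=b$. Therefore
$$\sum_x\min\{P(x),\widetilde P(x)\}\le\sum_b\sqrt{p_bq_b/k}\le 1/\sqrt k .$$

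Next we show that $P$ passes. Put $T=\mathsf{an}(\{u,v\})$. Since $T\setminus\{u,v\}$ does not separate $u$ from $v$, Lemma 2(a) gives a district $D$ of $T$ with $u,v\in\overline D$.

Suppose first that one is an ancestor of the other, say $u\in\mathsf{an}(v)$. Then $v$ has no child in $T$, so $D=D_v$. Thus $G^+$ contains the edge $u\to v$, and Lemma 5 applies.

Otherwise neither node has a child in $T$, so both lie in $D$. Choose a chain $u=w_0,w_1,\dots,w_m=v$ in $D$, where $w_{i-1}$ and $w_i$ share a latent parent $\lambda_i$. Let $C$ be the set of latent ancestors common to $u$ and $v$. In an inflation, define the *index* of a copy $w'$ of $u$ or $v$ to be $(w'[c])_{c\in C}$. Draw an independent uniform $k$-valued symbol for each index. Each copy of $u$ or $v$ outputs the symbol of its index, and all other nodes output $0$. This satisfies (Inj) and (Sym).

For (Sep), Lemma 2(b) shows that it suffices to prove the following: in an ancestral set $T'$, any two nodes with the same index lie in the same district.

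- For a pair $u',v'$, lift $w_i$ to $u'[w_i]$ if $w_i\in\mathsf{an}(u)$, and to $v'[w_i]$ otherwise. Wherever the lift switches between $u'$ and $v'$, we have $\lambda_i\in C$, so $u'[\lambda_i]=v'[\lambda_i]$. Consecutive lifts therefore always share a latent parent.
- For a pair $u',u''$, take the first $i$ with $w_i\notin\mathsf{an}(u)$. Then $\lambda_i\in C$. The two lifts of $w_0,\dots,w_{i-1}$ are joined through $u'[\lambda_i]=u''[\lambda_i]$.

Two copies of $v$ are treated in the same way. ∎

### B. Structures on Which Inflation Adds Nothing to $d$-Separation

Call a node a **source** if it is latent, or if it is observed and has no latent parent. Let $\sigma(v)$ be the set of sources in $\mathsf{An}(v)$. By the districts of $G$ we mean those of the set of all its observed nodes.

**Theorem 7.** *Suppose that, for any two nodes $u,v$ in the same district of $G$, either $\sigma(u)=\sigma(v)$ or one is an ancestor of the other. Then $\mathcal L_{\rm full}(G)=\mathcal I(G)$.*

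*Proof.* By (1), we need only show that each $P\in\mathcal I(G)$ passes. For a set $R$ of sources, define the *layer* $K_R$ and the set $L_R$ of observed nodes by
$$K_R=\{v:\sigma(v)=R\},\qquad L_R=\{v:\sigma(v)\subsetneq R\}.$$
Since $\sigma$ can only grow along edges, $L_R$ and $L_R\cup K_R$ are ancestral. Fix a topological order of $G$.

*Step 1: kernels for parts of a layer.* Let $F=\{v_1,\dots,v_m\}\subseteq K_R$ be listed in that order. Let $D_j$ be the district of $v_j$ in $\mathsf{an}(\{v_1,\dots,v_j\})$, and put
$$\kappa_F=\prod_{j=1}^m P(v_j\mid\overline{D_j}\setminus v_j).$$
Conditionals on null events are chosen arbitrarily. We claim that
$$P(F\mid L)=\kappa_F\quad\text{wherever }P_L>0,\tag{2}$$
for every $L$ disjoint from $K_R$ such that $L$ and $L\cup F$ are ancestral.

The set $T_j=L\cup\{v_1,\dots,v_j\}$ is ancestral, and $v_j$ has no child in it. Suppose that $w\in L$ lies in the same district of $G$ as $v_j$. Then $\sigma(w)\ne\sigma(v_j)$, so by hypothesis one is an ancestor of the other. Since $L$ is ancestral and omits $v_j$, we must have $w\in\mathsf{an}(v_j)$. Hence the district of $v_j$ in $T_j$ lies inside $\mathsf{an}(\{v_1,\dots,v_j\})$, and so equals $D_j$. Lemma 2(c) and the chain rule give (2).

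Applying (2) to the layers in order of increasing $|R|$ yields
$$P_T=\prod_R\kappa_{T\cap K_R}\qquad\text{for every ancestral }T.\tag{3}$$

*Step 2: the construction.* Fix an inflation $G'$. An *index* $\rho$ on $R$ is a choice of one copy in $G'$ of each source in $R$. We define a random variable $x_{v,\rho}$ for each observed $v$ and each index $\rho$ on $\sigma(v)$. If $\rho$ is an index on a larger set, then $x_{v,\rho}$ refers to its restriction.

Proceed in order of increasing $|R|$. For each index $\rho$ on $R$, draw $(x_{v,\rho})_{v\in K_R}$ with fresh randomness from $\kappa_{K_R}$, evaluated at $(x_{w,\rho})_{w\in L_R}$. A node $v'$ of $G'$ has the index $\rho=(v'[r])_{r\in\sigma(v)}$, and it outputs $x_{v,\rho}$. Let $Q$ be the distribution of the outputs.

By (3), the family $(x_{w,\rho})_{w\in L_R}$ has distribution $P_{L_R}$. So (2) applies almost surely at every draw.

*Step 3: marginals on ancestral sets.* Let $T'$ be ancestral in $G'$. For an index $\rho$ on $R$, let $F_\rho\subseteq K_R$ consist of the nodes that have a copy in $T'$ with index $\rho$. Then $L_R\cup F_\rho$ is ancestral.

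By (2), the conditional distribution of $(x_{v,\rho})_{v\in F_\rho}$ given all earlier draws is $\kappa_{F_\rho}$. This kernel involves only the variables $x_{w,\rho}$ with $w\in\mathsf{an}(F_\rho)$. Each of them is output by a node of $T'$, because $T'$ is ancestral. Therefore
$$Q_{T'}=\prod_\rho\kappa_{F_\rho}\;\prod_{\{v',v''\}}\mathbf 1[v'=v''],\tag{4}$$
where the second product compares the outputs of all pairs in $T'$ that have the same original and the same index.

*Step 4: the constraints.* Formula (4) depends only on the ancestral subgraph of $T'$ and on which original each node copies. This gives (Sym). The observed ancestors of an injectable set form an injectable set, on which (4) reduces to (3). This gives (Inj).

For (Sep), we check that (4) is a factorization on $T'$. Suppose that distinct copies $v',v''$ have the same index. Then $v$ is not a source, so it has a latent parent, and $v'$ and $v''$ share its copy. Each indicator thus involves a single district.

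Now take a factor of $\kappa_{F_\rho}$, which depends on some $\overline{D_j}$. For each $w\in D_j$, choose a copy in $T'$ whose index is the restriction of $\rho$. The latent parents of these copies are the ones selected by $\rho$, so the copies lie in one district $D'$ of $T'$. Together with their observed parents, they output all the arguments of the factor. Given the indicators, the factor may therefore be written as a function on $\overline{D'}$. Lemma 2(b) completes the proof. ∎

**Example 1 (The instrumental scenario).** Take $X\to A\to B$, with a latent parent common to $A$ and $B$. The only district with more than one node is $\{A,B\}$, and $A$ is an ancestor of $B$. There are no observed $d$-separations, so *every* distribution passes every inflation. In particular, the tests cannot derive the instrumental inequality.

**Example 2 (The Verma scenario).** Take $A\to B\to C\to D$, with a latent parent common to $B$ and $D$. For positive distributions, compatibility requires that $\sum_bP(b\mid a)P(d\mid a,b,c)$ not depend on $a$ [4]. By Theorem 7, inflation imposes only that $A$ and $C$ be independent given $B$. The theorem applies in the same way whenever one directed path passes through all observed nodes.

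## V. Comparing the Strengthenings of the Technique

### A. Bell's Theorem When the Settings May Be Dependent

The Bell scenario has edges $X\to A$ and $Y\to B$, and a latent parent $\Lambda$ of $A$ and $B$. Consider three enlargements of it:

- $G_1$ adds an observed common parent $W$ of $X$ and $Y$.
- $G_2$ adds the edge $X\to Y$.
- $G_3$ adds a latent common parent of $X$ and $Y$.

In each of them $\Lambda$ is independent of $(X,Y)$, so all Bell inequalities remain valid.

**Theorem 8.** *Let $P=P_XP_Y\,p(ab\mid xy)$, where $P_X$ and $P_Y$ have full support and $p$ is no-signalling but has no local model. For $G_1$, let $W$ be independent of the other variables. Then $P$ is incompatible with all three structures, and the tests behave as follows.*

| | basic test | expressible test | full test |
|---|---|---|---|
| $G_1$ | passes | fails | fails |
| $G_2$ | passes | passes | fails |
| $G_3$ | passes | passes | passes |

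*Here "passes" refers to every inflation, and "fails" to some inflation.*

*Proof.* Each structure contains the Bell scenario, and no-signalling gives $P\in\mathcal I(G_2)\cap\mathcal I(G_3)$. By (1), five entries need proof.

*The basic test passes for $G_1$.* The root $W$ is an ancestor of all observed nodes, so Theorem 3 applies.

*The expressible test fails for $G_1$.* We adapt [1, App. G]. Keep one copy each of $W$ and $\Lambda$. Take a copy $X_i\to A_i$ for each value $i$ of $X$, and a copy $Y_j\to B_j$ for each value $j$ of $Y$. The set $\{W,X_i,Y_j,A_i,B_j\}$ is injectable. The remaining settings can be adjoined one at a time using (Exp), since each is $d$-separated by $W$ from the nodes already present.

The event that $X_i=i$ and $Y_j=j$ for all $i,j$ then has positive probability. Conditioned on it, each pair $(A_i,B_j)$ has distribution $p(\cdot,\cdot\mid i,j)$. The joint distribution of all outcomes is thus a local model for $p$, a contradiction.

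*The expressible test passes for $G_2$.* Draw all copies of the settings independently. For each pair consisting of a copy of $X$ and a copy of $\Lambda$, draw $a$ from $p(a\mid x)$. Copies of $A$ with these parents output $a$. A copy $B'$ takes the value $a$ attached to $(B'[X],B'[\Lambda])$ and draws its output from $p(b\mid a,x,y)$.

Two nodes with a common latent parent are never $d$-separated. By induction, if both lie in an expressible set, they form an injectable pair. So let $T'$ be the observed ancestry of an expressible set. Each copy of $\Lambda$ has in $T'$ at most one child of type $A$ and at most one of type $B$. If it has both, they descend from the same copy of $X$.

Hence $Q_{T'}$ is the product of the distributions of the settings with one factor for each copy of $\Lambda$. This factor is $1$, $p(a\mid x)$, $p(ab\mid xy)$, or $\sum_ap(ab\mid xy)=p(b\mid y)$. So (Inj) holds and $Q$ factorizes on $T'$. Lemma 2(b) gives (Exp).

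*The full test fails for $G_2$.* We use the fact that shareable correlations are local [13]. Let $Y$ take the values $1,\dots,m$. Keep one copy each of $X$, $A$ and $\Lambda$, and take $m$ copies $Y_j\to B_j$. Let $E$ be the event that $Y_j=j$ for all $j$, and put $\lambda=(B_1,\dots,B_m)$.

By (Sep), the $Y_j$ are independent given $X$, so $Q(E\mid x)>0$. The pair $\{A,B_j\}$ is $d$-separated from the other copies of $Y$ by $\{X,Y_j\}$. Also, $\lambda$ is $d$-separated from $X$ by $\{Y_1,\dots,Y_m\}$. Thus
$$p(ab\mid x,j)=\sum_\lambda Q(\lambda\mid E)\,Q(a\mid\lambda,x,E)\,\mathbf 1[\lambda_j=b].$$
This is again a local model.

*The full test passes for $G_3$.* The districts are $\{X,Y\}$ and $\{A,B\}$, and we have $\sigma(X)=\sigma(Y)$ and $\sigma(A)=\sigma(B)$. Theorem 7 applies. ∎

In $G_3$, any two observed nodes that share no edge and no latent parent can be $d$-separated. So the obstruction of Theorem 6 is not the only one.

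### B. Copy-Index Symmetries and Generalized Probabilistic Theories

An inflation is **without fan-out** if no latent node has two children that copy the same original. A causal model in any generalized probabilistic theory (GPT) can be inflated along such a graph [1, Sec. V D]. The result satisfies (Inj), and it satisfies (Sep) by the $d$-separation theorem of [6].

Theorem 3 shows that (Sym) adds nothing to the basic test when all inflations are allowed. Without fan-out the situation is different, even for the Triangle scenario. There $A$, $B$ and $C$ have the latent parents $\{X,Y\}$, $\{Y,Z\}$ and $\{Z,X\}$ respectively.

Take four independent variables: fair signs $s,r\in\{\pm1\}$, a bit $f$ with $\Pr(f=1)=1/4$, and a uniform $z\in\{-1,0,1\}$. Let $P^\star$ be the distribution of
$$A=(s,r,f),\qquad 
B=\begin{cases}2s& f=1,\\ z& f=0,\ z\neq0,\\ -2s& f=0,\ z=0,\end{cases}\qquad 
C=(s,c),\tag{5}$$
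where $c=z$ if $z\ne0$, and $c=r$ otherwise.

If $X$ carries $(s,r)$, $Y$ carries $f$ and $Z$ carries $z$, then (5) is a Triangle model except that $B$ reads $s$. As in the hidden-influence argument of [18], this influence shows up as signalling only in a sufficiently large marginal.

**Theorem 9.** *$P^\star$ passes the expressible test on every inflation of the Triangle scenario without fan-out. On one such inflation, with ten observed nodes, the linear constraints (Inj), (AI) and (Sym) are infeasible. Moreover, $P^\star$ is incompatible with the Triangle scenario in every GPT.*

*Proof.* By Lemma 2(a), if $\mathbf X\perp_d\mathbf Y\mid\mathbf Z$, then each district of $\mathbf X\cup\mathbf Y\cup\mathbf Z$ lies in $\mathbf X\cup\mathbf Z$ or in $\mathbf Y\cup\mathbf Z$. By induction, all districts of an expressible set are injectable. For the first claim it therefore suffices, by Lemma 2(b), to satisfy (Inj) and (AI).

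Give the latent copies independent values as above, and apply (5) at every observed node. A copy of $B$ uses the sign $s$ of the copy of $A$ with which it shares its $Y$-parent. There is at most one such copy, and if there is none, $B$ uses a fresh sign.

Whichever sign $B$ uses, its joint distribution with the output $c$ of a neighbouring $C$ is
$$\Pr(B=b,\ c=\gamma)=\tfrac18\quad(b=\pm2,\ \gamma=\pm1),\qquad \Pr(B=c=\gamma)=\tfrac14\quad(\gamma=\pm1).\tag{6}$$
Condition on all the signs $s$. Injectable sets with disjoint ancestries are then independent. The conditional distribution of each is the one given by $P^\star$, and depends at most on the sign at its own copy of $X$. This is immediate unless the set contains a $B$ but no $A$, and in that case it follows from (6). Averaging over the independent signs gives (Inj) and (AI).

For the second claim, take the path
$$C_1-A_1-B_0-C_0-A_0,$$
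in which consecutive nodes share a latent parent and no other parents are shared. Add five isolated copies $C_2,\dots,C_6$, each with its own parents. Suppose that $Q$ satisfies (Inj) and (AI). Let $s_j$ be the sign $s$ output by $C_j$, and let $\Phi$ be the product of the $c$ output by $C_0$ and the $r$ output by $A_0$.

1. The pair $\{C_0,A_0\}$ is injectable, so $\mathbb E[\Phi]=1/3$.
2. If $|B_0|=1$, then $c=B_0$ almost surely. Since $B_0$ and $A_0$ are independent, $\mathbb E[\Phi\,\mathbf 1_{|B_0|=1}]=0$.
3. Almost surely $A_1$ outputs the sign $s_1$, and $B_0=2s_1$ exactly when $A_1$ outputs $f=1$. Since $A_1$ is independent of $\{C_0,A_0\}$, we get $\mathbb E[\Phi\,\mathbf 1_{B_0=2s_1}]=1/12$.

By subtraction, $\mathbb E[\Phi\,\mathbf 1_{B_0=-2s_1}]=1/4$. Putting $\Psi=-\tfrac12B_0\,\Phi\,\mathbf 1_{|B_0|=2}$, we obtain
$$\mathbb E[s_1\Psi]=\tfrac14-\tfrac1{12}=\tfrac16.\tag{7}$$

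The variable $\Psi$ is a function of $\{B_0,C_0,A_0\}$, which shares no ancestor with $C_1$. So (Sep) would force $\mathbb E[s_1\Psi]=0$. This proves the claim about GPTs.

Replacing $C_1$ by $C_j$ in $\{C_1,B_0,C_0,A_0\}$ is an inflationary isomorphism. Under (Sym), equation (7) therefore holds for each of $s_1,\dots,s_6$. By (AI), the nodes $B_0,C_1,\dots,C_6$ are jointly independent. Hence
$$1=\mathbb E\Big[\Psi\sum_{j=1}^6s_j\Big]\le\Pr(|B_0|=2)\;\mathbb E\Big|\sum_{j=1}^6s_j\Big|=\frac12\cdot\frac{15}8<1,$$
a contradiction. ∎

So the symmetries of [1, App. C] do tighten the test. Moreover, the inequalities obtained from expressible sets on all inflations without fan-out do not characterize GPT compatibility with the Triangle scenario.

## VI. Conclusions

We have determined the limit of the basic inflation test for every causal structure with parentless latent nodes and finite observed variables. It is the set of distributions compatible with the root scenario. Expressible sets and nonlinear constraints each reach strictly further on some structures, as do copy-index symmetries when fan-out is forbidden.

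Even their combination misses the instrumental inequality, the Verma constraint of Example 2, and every Bell inequality when the settings are confounded. These results are consistent with the completeness theorem of [2]. They show that its unpacking step supplies constraints that no inflation of the original graph provides under these tests.

We have not described $\mathcal L_{\rm full}(G)$ for arbitrary $G$. It equals $\mathcal C(G)$ for correlation scenarios and $\mathcal I(G)$ under the hypothesis of Theorem 7. A graphical criterion for the completeness of the full test remains open.
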